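# Locally Weighted Full Covariance Gaussians Are Bayes Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a full covariance Gaussian fitted to the nearest neighbors of the test point does as well, in log-likelihood per dimension, as a global nonlinear latent variable model. On an arbitrary data set in $\mathbf R^d$, the local fit with $\sqrt d$ neighbors competes with every Gaussian process latent variable model that preserves neighborhoods, whatever its radial kernel, noise level and latent positions. For fixed latent dimension, the loss is $d^{-1/2}$ up to logarithmic factors. On data drawn from such a model it therefore matches the Bayes predictor, and even an oracle that is given the latent positions. A variant adapts to unknown correlations between the coordinates. The local fit exploits every order of smoothness of the data manifold, which Parzen windows and mixtures of low rank Gaussians provably cannot do.

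## 1 Introduction

High dimensional data often lie near a manifold of low dimension. To estimate their density, Vincent and Bengio [19] proposed to fit, at each test point, one Gaussian with a regularized full covariance to the nearby training points. Their estimator need not integrate to 1. They gave a consistency argument in fixed dimension, and observed that it beats Parzen windows on a planar spiral. Since Parzen windows are consistent too, this left the motivating question open: *how good is a local Gaussian when the dimension is high?*

It was later argued that local methods are limited by curvature and noise [2]. The usual alternative is to learn latent coordinates together with a global nonlinear map to the data. Its standard non-parametric form is the Gaussian process latent variable model (GP-LVM) [9], which has been compared experimentally with local density estimators [11]. Fitting a GP-LVM is a non-convex problem in all the latent positions at once.

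We prove that in high dimension this global fit gains almost nothing in log-likelihood per dimension. Suppose that $n$ points of $\mathbf R^d$ come from a GP-LVM with latent dimension $m$, noise level $\tau$ and any of the usual kernels. Averaged over training sizes up to $n$, no estimator beats the local Gaussian by more than

$$C\,\frac{\log^{2m+2}(nd/\tau)}{\sqrt d}$$

nats per dimension. The local Gaussian is told neither $m$, nor $\tau$, nor the kernel, and $n$ may grow faster than any power of $d$. The result follows from a deterministic inequality (Theorem 1), in which the data need not come from any model. Two changes to the estimator of [19] are used, and are described in Section 2.

The reason is that a full local covariance contains the whole affine hull of the neighbors, the object used for classification in [18]. It thus contains every interpolation rule based on those neighbors, of any order. Selecting a rule and normalizing costs about $k\log n$ nats for $k$ neighbors, which is small compared with $d$. The main work is to show that local rules reproduce the likelihood of the global model.

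The closest idea is due to Lawrence [10]. He interprets regression on earlier neighbors as maximum likelihood in a Gaussian random field over the data points, and notes that such a fit improves as $d$ grows. In spatial statistics this factorization is Vecchia's approximation [17], which relies on the screening effect [15]. Schäfer, Katzfuss and Owhadi [13] bound its error, and Chen and Sanz-Alonso [6] estimate the corresponding Cholesky factor from few replicates. Both assume known, homogeneously scattered sites, a special ordering, and a covariance that is the Green's function of an elliptic operator. We ask only for a small error per observation, but our sites are unknown and irregular, their order is arbitrary, and the model may be false.

For densities near a manifold, Berenfeld, Rosa and Rousseau [3] obtain Hellinger rates for a Bayesian mixture, with $d$ fixed and noise that is not too small. Benefits of a large $d$ are established for linear factor models in [5] and for latent geometry in [22]. Spans of nearby samples are used to approximate smooth manifolds in [1]. We know of no earlier polynomial time estimator that provably attains the likelihood of a GP-LVM.

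## 2 The Locally Weighted Density Estimator

Let $x_1,\dots,x_n\in\mathbf R^d$ be the rows of a matrix $X$. An estimator with subscript $i$ is trained on $x_1,\dots,x_{i-1}$ and tested on $x_i$. Fix $1\le k<n$ and $\alpha>0$. At a test point $x$ we proceed as follows.

- Let $N(x)$ index the $\min(k,i-1)$ nearest training points, with ties broken by index.
- Give them weights $w_j\propto\exp(-|x-x_j|^2/2\sigma^2(x))$ that sum to 1, where $\sigma(x)=\alpha\max_{j\in N(x)}|x-x_j|$. Use equal weights if $\sigma(x)=0$.
- Compute the weighted mean $\mu(x)$ and covariance $S(x)$. Both are 0 if $i=1$.

With $\mathcal N$ denoting the Gaussian density, the estimate is

$$f_i(x)=\frac1Z\max_{\lambda,\gamma}\ \mathcal N\big(x;\mu(x),\lambda S(x)+\gamma^2\Gamma_i\big),\qquad Z=6d^3(2Wn)^k,\quad W=e^{1/(2\alpha^2)}.\tag{1}$$

The maximum is over $\log\lambda\in\{0,\dots,d\}$ and $d\log\gamma^2\in\{-d^2,\dots,d^2\}$.

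Our main estimator, $f^{WN}$, has $\Gamma_i=I$. Apart from normalization, it differs from that of [19] in two ways: the weights stop at the $k$-th neighbor, and the two scalars $\lambda,\gamma$ are selected at the test point. It stores only the data and is evaluated in polynomial time. Lemma 1 shows that its integral is at most 1, so exact normalization can only improve our bounds.

We also consider a variant $f^{WC}$ for correlated coordinates. Write $N_i=N(x_i)$. Let $r_i$ be $x_i$ minus its orthogonal projection on the affine hull of $\{x_j:j\in N_i\}$, with $r_1=x_1$. Put $\hat r_i=r_i/|r_i|$, or 0 if $r_i=0$. The variant uses $\Gamma_i=I+\sum_{j<i}\hat r_j\hat r_j'$.

If an affine subspace $\Pi$ contains $\mu+\operatorname{range}S$, then for every $\gamma$

$$\mathcal N(x;\mu,S+\gamma^2I)\le(2\pi\gamma^2)^{-d/2}e^{-\operatorname{dist}(x,\Pi)^2/2\gamma^2}\le\big(2\pi e\operatorname{dist}(x,\Pi)^2/d\big)^{-d/2}.\tag{2}$$

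## 3 Other Estimators Considered

1. **Rank $r$ mixtures.** These are mixtures of at most $n$ Gaussians, each with its own covariance $S+\gamma^2I$, where $\operatorname{rank}S\le r$. They include Gaussian Parzen windows [12] ($r=0$), manifold Parzen windows [20] and mixtures of probabilistic PCA [16].

2. **The GP-LVM.** Take latent positions $u_1,\dots,u_n\in\mathbf R^m$ and a kernel
$$\kappa(u,v)=\int e^{-t|u-v|^2}\nu(dt),$$
where $\nu$ is any finite measure on $[0,\infty)$. These are exactly the continuous radial kernels that are positive semidefinite in every dimension [14]. Put
$$G_t=\big(e^{-t|u_j-u_l|^2}\big)_{j,l\le n},\qquad K=\tau^2I+\int G_t\,\nu(dt).$$
The model is $x_i=F(u_i)+\tau z_i$. Here $F$ is a centered Gaussian field with $\operatorname{Cov}(F(u),F(v))=\kappa(u,v)\Sigma$, and the $z_i$ are independent $\mathcal N(0,\Sigma)$ noise. Its density is
$$p_{K,\Sigma}(X)=\frac{\exp\big(-\frac12\operatorname{tr}(\Sigma^{-1}X'K^{-1}X)\big)}{(2\pi)^{nd/2}(\det K)^{d/2}(\det\Sigma)^{n/2}}.$$
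We normalize $\operatorname{tr}\Sigma=d$ and call $d_*=d/\|\Sigma\|$ the effective dimension. The usual GP-LVM is $p_K=p_{K,I}$.

3. **The oracle** $f_i^{GP}$. This is the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ under the model. It knows all the parameters and latent positions, including the position of the test point.

## 4 Convergence Analysis

Let $R_i>0$ be the distance from $u_i$ to its $k$-th nearest neighbor among all the other latent positions. Throughout this section $A\ge2$, and $L\ge1$ is a number such that

$$nd\le e^L,\qquad e^{-L}I\preceq K\preceq e^LI,\qquad \max_iR_i\le e^L\min_iR_i,\qquad d\ge C_0kL.\tag{3}$$

Thus $L$ is the logarithm of the dynamic range of the problem. Unless stated otherwise, constants depend only on $m$ and $\alpha$, and $C_0$ is sufficiently large. Our error term is

$$\varepsilon(\theta)=C\left(\frac{A^mL^{2m+2}}{k}+\frac{kL}{d}+\theta L\right).$$

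Write $\|b\|_H^2=b'Hb$. A vector $b\in\mathbf R^n$ is *$i$-admissible* if $b_i=1$ and $b_j=0$ for $j>i$. The $i$-th *innovation* of a positive definite matrix $H$ is the pair $(a,v)$, where $a$ minimizes $\|a\|_H^2$ over such vectors and $v$ is the minimum. Then $(Ha)_j=0$ for $j<i$ and $(Ha)_i=v$. Hence every $i$-admissible $b$ satisfies

$$\|b\|_H^2=v+\|b-a\|_H^2.\tag{4}$$

The first two lemmas apply to both $f^{WN}$ and $f^{WC}$.

**Lemma 1.** *$\int f_i(x)\,dx\le1$.*

**Proof**

Fix a possible nonempty neighbor set. Let $\bar\mu$ and $UU'$ be its unweighted mean and covariance, where $U$ has full column rank $p<k$. Write $x_j=\bar\mu+Uz_j$, so that the $z_j$ have unweighted mean 0 and covariance $I$.

Each weight is within a factor $W$ of the uniform weight. The weighted mean $\bar z$ and covariance $Q$ of the $z_j$ therefore satisfy $|\bar z|^2\le W$ and $W^{-1}I\preceq Q\preceq WI$. Since $\lambda\ge1$ and $|z-\bar z|^2\ge|z|^2/2-|\bar z|^2$,

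$$\mathcal N(z;\bar z,\lambda Q)\le e^{1/2}(2W^2)^{p/2}\,\mathcal N(z;0,2\lambda WI).$$

Map both sides by $z\mapsto\bar\mu+Uz$ and convolve with $\mathcal N(0,\gamma^2\Gamma_i)$. Wherever $N(x)$ is the chosen set, the Gaussian in (1) is then at most

$$(2W)^k\,\mathcal N(x;\bar\mu,2\lambda WUU'+\gamma^2\Gamma_i).$$

The parameters of this density do not depend on $x$. Integrate, and sum over at most $n^k$ sets and $6d^3$ grid points. For $i=1$ only the sum over the grid is needed.

Q.E.D.

**Lemma 2.** *Let $\sum_{j\in N(x)}c_j=1$ and $v>0$. Suppose that $|c|$, $v$, $1/v$ and the norms of the neighbors are at most $e^{CL}$. Then*

$$f_i(x)\ge e^{-C'kL}\,\mathcal N\Big(x;\sum_jc_jx_j,\ v\Gamma_i\Big).$$

*For $i=1$ the same holds with mean 0.*

**Proof**

By (3), the grid contains a $\lambda$ between $kWe^{2CL}$ and $e$ times that number, and a $\gamma^2\in[v,e^{1/d}v]$. Put $r=x-\sum c_jx_j$, so that $x-\mu=\sum c_j(x_j-\mu)+r$. In general,

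$$(By+r)'(BB'+D)^{-1}(By+r)\le|y|^2+r'D^{-1}r\qquad(D\succ0).\tag{5}$$

Since $w_j\ge1/(kW)$, this gives

$$(x-\mu)'(\lambda S+\gamma^2\Gamma_i)^{-1}(x-\mu)\le\sum_j\frac{c_j^2}{\lambda w_j}+\frac{r'\Gamma_i^{-1}r}{\gamma^2}\le1+\frac{r'\Gamma_i^{-1}r}{v}.$$

As $S$ has rank at most $k$ and $\Gamma_i\succeq I$,

$$\det(\lambda S+\gamma^2\Gamma_i)\le e\,(1+\lambda\|S\|/v)^k\det(v\Gamma_i).$$

Finally, both $\log Z$ and $k\log(1+\lambda\|S\|/v)$ are $O(kL)$.

Q.E.D.

**Lemma 3.** *Let $M\ge1$ and $t>0$.*

*(a) If $t\le t'$, then $G_t\preceq(t'/t)^{m/2}G_{t'}$.*

*(b) If $J$ balls of radius $\sqrt{M/t}$ cover the positions, then $G_t\preceq T+n^2e^{-2M}I$, where $0\preceq T\preceq n^2I$ and $\operatorname{rank}T\le J(7M)^m$.*

*(c) If $|\xi|^2\le t/M$, the matrix with entries $(G_t)_{jl}\cosh(\xi\cdot(u_j-u_l))$ is $\succeq-3ne^{-2M}I$.*

**Proof**

(a) We have $b'G_tb=E|\sum_jb_je^{\mathrm i\omega\cdot u_j}|^2$ with $\omega\sim\mathcal N(0,2tI)$. The ratio of the densities of $\omega$ for $t$ and $t'$ is at most $(t'/t)^{m/2}$.

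(b) Assign each position to one ball. By Cauchy–Schwarz, $G_t$ is at most $n$ times its block diagonal part. Within a block, put the origin at the center of the ball and use the classical expansion

$$e^{-t|u-v|^2}=\sum_{\mathbf p\in\mathbf N^m}\frac{(2t)^{|\mathbf p|}}{\mathbf p!}\big(e^{-t|u|^2}u^{\mathbf p}\big)\big(e^{-t|v|^2}v^{\mathbf p}\big).\tag{6}$$

The terms with $|\mathbf p|<6M$ give a positive semidefinite matrix of rank at most $(7M)^m$ and norm at most $n$. The remainder is positive semidefinite too. Each of its diagonal entries is the probability that a Poisson variable of mean at most $2M$ reaches $6M$. This is at most $e^{2M(e-1)-6M}\le e^{-2M}$, so the remainder has norm at most $ne^{-2M}$.

(c) With $\omega$ as in (a),

$$e^{-t|z|^2}\cosh(\xi\cdot z)=e^{|\xi|^2/4t}E\big[\cos(\omega\cdot\xi/2t)\cos(\omega\cdot z)\big].$$

The quadratic form at $b$ is thus $e^{|\xi|^2/4t}E\big[\cos(\omega\cdot\xi/2t)\,|\sum_jb_je^{\mathrm i\omega\cdot u_j}|^2\big]$. The cosine is negative with probability at most $2e^{-\pi^2M/4}$. The squared modulus is at most $n|b|^2$, and the prefactor is at most $e^{1/4}$.

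Q.E.D.

The next lemma is the heart of the argument. We add to the model a field of very large amplitude, whose range is somewhat shorter than the local neighborhood radius. This field hides all long range dependence. It has few effective degrees of freedom, so it changes the log-determinant little.

**Lemma 4.** *There is a matrix $\tilde K\succeq K$ with*

$$\log\det\tilde K\le\log\det K+CA^mL^{2m+2}\,n/k$$

*whose innovations $(a^{(i)},v_i)$ have the following properties. First, $e^{-L}\le v_i\le e^{CL}$. Second, there is an $i$-admissible $b^{(i)}$, supported on $\{j:|u_j-u_i|<R_i/A\}$, such that*

$$|b^{(i)}-a^{(i)}|^2+\Big(\sum_jb^{(i)}_j\Big)^2\le5e^{-7L}v_i.$$

**Proof**

Put $\delta=e^{-9L}$ and $M=C_1L$, with $C_1$ large in terms of $m$. Let $\rho_j$ be the integer power of 2 with $\rho_j\le R_j/A<2\rho_j$. Let $P_\rho$ be the coordinate projection on the class $\{j:\rho_j=\rho\}$. Define

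$$\tilde K=K+e^{-2L}I+e^M\sum_\rho P_\rho G_{t_\rho}P_\rho,\qquad t_\rho=4M^3/\rho^2.$$

The bounds on $v_i$ follow from $\tilde K\succeq e^{-L}I$ and $\tilde K_{ii}\le3e^M$.

*The determinant.* In class $\rho$, choose a maximal set of positions at mutual distances greater than $4A\rho$. The balls of radius $2A\rho$ around them are disjoint, and each contains more than $k$ positions. So at most $n/k$ balls of radius $4A\rho$ cover the class. It is then also covered by $(n/k)(1+16AM)^m$ balls of radius $\rho/2M=\sqrt{M/t_\rho}$.

By (3) there are at most $4L$ classes. Applying Lemma 3(b) to each gives

$$\tilde K\preceq K+2e^{-2L}I+e^MT\preceq(1+2/n)K+e^MT,$$

where $\|T\|\le n^2$ and $\operatorname{rank}T\le CA^mL^{2m+1}n/k$. Hence

$$\log\det\tilde K-\log\det K\le2+\operatorname{rank}(T)\log(1+n^2e^{M+L}),$$

which gives the stated bound.

*Removing long ranges.* Fix $i$. Put $B=\{j\le i:|u_j-u_i|<\rho_i\}$ and $t_*=M^3/\rho_i^2$. Since $|R_j-R_i|\le|u_j-u_i|$ and $A\ge2$, every $j\in B$ has $\rho_j\in\{\rho_i/2,\rho_i,2\rho_i\}$. Let

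$$H=(\tau^2+e^{-2L})I+\int_{t\ge t_*}G_t\,\nu(dt)+e^M\sum_{\rho\le2\rho_i}P_\rho G_{t_\rho}P_\rho\ \preceq\ \tilde K.$$

Every Gaussian kernel in $H$ has parameter at least $t_*$. We claim that

$$\|b\|_{G_t}^2\le\delta\|b\|_H^2\qquad\text{if }0\le t<t_*\text{ and }b\text{ is supported on }B.\tag{7}$$

Put $t'=\max(t,e^{-15L}/\rho_i^2)$. On $B\times B$, the entries of $G_t$ and $G_{t'}$ differ by at most $4e^{-15L}$. Split $b$ into its three classes and apply Lemma 3(a) to each piece. This gives

$$\|b\|_{G_t}^2\le4ne^{-15L}|b|^2+3(16M^3e^{15L})^{m/2}e^{-M}\|b\|_H^2.$$

Since $|b|^2\le e^{2L}\|b\|_H^2$, (7) follows for large $C_1$.

*Exponential decay.* We use the conjugation method of Combes and Thomas [7]. Let $(a,v)$ be the $i$-th innovation of $H$, so that $v\le v_i$. For $|\xi|=M/\rho_i$, put $c_j=a_je^{\xi\cdot(u_j-u_i)}$. By symmetry of $H$,

$$\sum_{j,l}c_jc_lH_{jl}\cosh(\xi\cdot(u_j-u_l))=\sum_ja_je^{2\xi\cdot(u_j-u_i)}(Ha)_j=v.$$

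Since $|\xi|^2=t_*/M$, Lemma 3(c) bounds the left side from below by

$$\big(e^{-2L}-3ne^{-2M}(e^L+e^M)\big)|c|^2\ge\tfrac12e^{-2L}|c|^2.$$

For $j\le i$ outside $B$, take $\xi$ in the direction of $u_j-u_i$. This yields $a_j^2\le2e^{2L-2M}v$. Let $b^{(i)}$ be the restriction of $a$ to $B$. As $\|H\|\le3ne^M$,

$$\|a-b^{(i)}\|_H^2\le6n^2e^{2L-M}v\le\delta v.$$

By (4), $\|b^{(i)}\|_H^2\le(1+\delta)v_i$.

*Return to $\tilde K$.* On $B\times B$ we have $\tilde K-H=\int_{t<t_*}G_t\,\nu(dt)$, and $\nu$ has mass at most $e^L$. So (7) gives

$$\|b^{(i)}\|_{\tilde K}^2\le(1+\delta e^L)(1+\delta)v_i\le(1+3\delta e^L)v_i.$$

Applying (4) to $\tilde K\succeq e^{-L}I$, we get $|b^{(i)}-a^{(i)}|^2\le3\delta e^{2L}v_i$. Finally, (7) with $t=0$ gives $(\sum_jb_j^{(i)})^2\le2\delta v_i$.

Q.E.D.

Call $i$ *resolved* if $N_i$ contains every $j<i$ with $|u_j-u_i|<R_i/A$. If $i$ is unresolved, then $N_i$ has $k$ elements, whereas fewer than $k$ other positions are closer to $u_i$ than $R_i$. Hence there are $j,l<i$ with

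$$j\in N_i,\quad|u_j-u_i|\ge R_i,\qquad l\notin N_i,\quad|u_l-u_i|<R_i/A.\tag{8}$$

In particular, all indices are resolved if the map $u_i\mapsto x_i$ has bi-Lipschitz distortion at most $A$.

**Theorem 1.** *Let $X$ be any data set with $\max_i|x_i|\le e^L$. For all latent positions, kernels and noise levels satisfying (3),*

$$\frac1{nd}\sum_{i=1}^n\log f_i^{WN}(x_i)\ \ge\ \frac1{nd}\log p_K(X)-\varepsilon(\theta),\tag{9}$$

*where $\theta$ is the fraction of unresolved indices.*

The model on the right may be fitted to the whole data set in hindsight. On the left, each point is predicted from the earlier ones.

**Proof**

Put $\tilde p_i=(2\pi v_i)^{-d/2}\exp(-|X'a^{(i)}|^2/2v_i)$. These are the successive conditional densities of $p_{\tilde K}$. Since $\tilde K^{-1}\preceq K^{-1}$, Lemma 4 gives

$$\sum_i\log\tilde p_i\ge\log p_K(X)-CA^mL^{2m+2}\,nd/k.\tag{10}$$

Let $i\ge2$ be resolved. Subtract $\sum_jb^{(i)}_j$ from one coordinate of $b^{(i)}$ in $N_i$, and call the result $b$. Then $X'b=x_i-\sum_{j\in N_i}c_jx_j$ with $\sum c_j=1$. Moreover,

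$$|b-a^{(i)}|\le Ce^{-7L/2}\sqrt{v_i},\qquad|a^{(i)}|\le e^{L/2}\sqrt{v_i},\qquad\|X\|\le e^{3L/2}.$$

Therefore $|X'b|^2\le|X'a^{(i)}|^2+Cv_i$ and $|c|\le e^{CL}$. Lemma 2 with $v=v_i$ gives

$$f_i^{WN}(x_i)\ge e^{-CkL}\tilde p_i.$$

For $i=1$ this follows directly from Lemma 2.

For unresolved $i$, Lemma 2 with equal coefficients and $v=e^{2L}$ gives $f_i^{WN}(x_i)\ge e^{-CdL}$, while $\tilde p_i\le e^{dL/2}$. Sum the logarithms and use (10).

Q.E.D.

When the sample is dense relative to the noise, the noise decides which points are nearest, and most indices may be unresolved. We now show that this does no harm. Given $y_1,\dots,y_n\in\mathbf R^d$, call $i$ *separated* if

$$|y_l-y_i|\le\tfrac12|y_j-y_i|\quad\text{whenever }|u_l-u_i|<R_i/A\text{ and }|u_j-u_i|\ge R_i.$$

All indices are separated if $u_i\mapsto y_i$ has distortion at most $A/2$.

**Theorem 2.** *Fix a model satisfying (3), arbitrary points $y_i$, and $s\ge0$. Let $x_i=y_i+sz_i$ with independent $z_i\sim\mathcal N(0,\Sigma)$, and suppose $d_*\ge C_0L$. Let $\theta$ be the fraction of indices that are not separated. Outside an event of probability $Ce^{-10L}$, if $\max_i|x_i|\le e^L$, then (9) holds with error $\varepsilon(\theta)+C\sqrt{L/d_*}$.*

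**Proof**

For $z\sim\mathcal N(0,\Sigma)$, Lemma 1 of [8] states that $\big||z|^2-d\big|\le2\|\Sigma\|_F\sqrt q+2\|\Sigma\|q$ with probability at least $1-2e^{-q}$. For fixed $y$, the bound $|y'z|\le|y|\sqrt{2q\|\Sigma\|}$ holds with the same probability. Let $q\le d_*$ and $\eta=8\sqrt{q/d_*}$. Using $\|\Sigma\|_F^2\le d^2/d_*$, we obtain, with probability at least $1-4e^{-q}$,

$$\tfrac12|y|^2+s^2d(1-\eta)\le|y+sz|^2\le\tfrac32|y|^2+s^2d(1+\eta).\tag{11}$$

Take $q=13L$, so that $\eta\le1/3$. Apply (11) to every difference $x_i-x_j$, which has noise level $\sqrt2s$. Apply it also to every $X'a^{(i)}$, conditionally on $z_1,\dots,z_{i-1}$. All these bounds hold outside an event of probability $Ce^{-10L}$. In particular $|X'a^{(i)}|^2\ge s^2d(1-\eta)$.

It remains to treat an index $i$ that is separated but unresolved. Take $j,l$ from (8), and put $D=2s^2d$. Since $|x_j-x_i|\le|x_l-x_i|$, separation and (11) give

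$$2|y_l-y_i|^2+D(1-\eta)\le\tfrac32|y_l-y_i|^2+D(1+\eta).$$

Thus $|y_l-y_i|^2\le4\eta D$, and so $|x_l-x_i|^2\le D(1+7\eta)$. Every neighbor of $x_i$ is at least this close. The unweighted mean $\bar x$ of the neighbors therefore satisfies

$$\begin{aligned}|x_i-\bar x|^2&=\frac1k\sum_{j\in N_i}|x_i-x_j|^2-\frac1{2k^2}\sum_{j,j'\in N_i}|x_j-x_{j'}|^2\\&\le D(1+7\eta)-\frac{k-1}{2k}D(1-\eta)\ \le\ \zeta\,|X'a^{(i)}|^2,\end{aligned}$$

where $\zeta=(1+1/k+15\eta)/(1-\eta)$. Lemma 2 with equal coefficients and $v=\zeta v_i$ gives

$$f_i^{WN}(x_i)\ge e^{-CkL}\zeta^{-d/2}\tilde p_i.$$

Since $\log\zeta\le1/k+17\eta$, we conclude as in Theorem 1.

Q.E.D.

We now let the model generate the data. Put $g(h)=\int(1-e^{-th^2})\nu(dt)$. Define the average log-likelihood per dimension, and the gap to the oracle, by

$$ALL(f_i)=\frac1dE\log f_i(x_i),\qquad \operatorname{Gap}(f)=\frac1n\sum_{i=1}^n\big(ALL(f_i^{GP})-ALL(f_i)\big).$$

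By Gibbs' inequality, each summand is nonnegative for any estimator with integral at most 1.

**Theorem 3.** *Assume (3) and let $X\sim p_{K,\Sigma}$. Let $\theta$ be the fraction of indices with $g(R_i/A)>g(R_i)/8$.*

*(a) If $\Sigma=I$, then $\operatorname{Gap}(f^{WN})\le\varepsilon(\theta)$.*

*(b) If $\Sigma\succeq e^{-L}I$ and $d_*\ge C_0kL$, then*

$$\operatorname{Gap}(f^{WC})\le\varepsilon(\theta)+C\left(\sqrt{\frac{kL}{d_*}}+\frac{dL+\operatorname{tr}\Sigma^{-1}}n\right).$$

**Proof**

All exceptional events below have probability at most $Ce^{-10L}$. Put $y_i=F(u_i)$, so that $y_i-y_j\sim\mathcal N(0,2g(|u_i-u_j|)\Sigma)$. Apply (11) with $y=0$. Outside an exceptional event, each $|y_i-y_j|^2$ lies between $2/3$ and $4/3$ times its mean, and $\max_i|x_i|\le e^L$.

Since $g$ is nondecreasing, every $i$ with $g(R_i/A)\le g(R_i)/8$ is then separated. Theorem 2, applied conditionally on $F$, gives (9) with error $\varepsilon(\theta)+C\sqrt{L/d_*}$.

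(a) The last term is absorbed, because $\sqrt{L/d}\le1/k+kL/d$. To handle the exceptional events, take $\lambda=\gamma=1$ in (1). For every $X$ and both estimators, this gives

$$-\log f_i(x_i)\le CdL+C\max_j|x_j|^2.\tag{12}$$

Also $\log p_K\le ndL/2$. The positive part of $\log p_K(X)-\sum_i\log f_i(x_i)$ thus has root mean square at most $Ce^{3L}$. By Cauchy–Schwarz, exceptional events contribute at most $C$ to its expectation. This proves (a).

(b) Consider vectors $b$ with at most $k+1$ nonzero entries. For each support, take a $1/4$-net of the sphere $\|b\|_K=1$, of size at most $9^{k+1}$. Apply (11) on these nets, with $y=0$ and $q=CkL$, to $X'b$ and to $\Sigma^{-1/2}X'b$. The norm of a quadratic form is at most twice its largest absolute value on such a net. So outside an exceptional event, for all these $b$,

$$\frac{|X'b|^2}{d\|b\|_K^2},\ \frac{|\Sigma^{-1/2}X'b|^2}{d\|b\|_K^2}\in[1-\eta',1+\eta'],\qquad\eta'=C\sqrt{kL/d_*}\le\tfrac12.$$

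Each residual $r_i$ equals $X'b$ for such a $b$ with $b_i=1$, and $|r_i|\le2e^L$. It follows that $\hat r_i'\Sigma^{-1}\hat r_i\le1+4\eta'$, and that $|b|$ and $1/|r_i|$ are at most $e^{CL}$.

Put $h_i=\hat r_i'\Gamma_i^{-1}\hat r_i$ and $\ell_i=\log\det\Gamma_{i+1}$. Use Lemma 2 for $f^{WC}$ with $v=|r_i|^2h_i/d$, and (2) for $f^{WN}$. This gives

$$2\log\frac{f_i^{WN}(x_i)}{f_i^{WC}(x_i)}\le\ell_{i-1}+d\log h_i+CkL.$$

We sum by telescoping determinants, as is usual in online learning [4]. We have $\ell_0=0$ and $\log(1+h_i)=\ell_i-\ell_{i-1}$. Maximizing over $h$ shows that $h^d\le(d/(ei))^d(1+h)^{i+d}$. Hence

$$\ell_{i-1}+d\log h_i\le(i+d)\ell_i-(i-1+d)\ell_{i-1}+d\log\frac d{ei}.$$

Since $n!\ge(n/e)^n$, the sum over $i$ is at most $n\log\det(d\Gamma_{n+1}/n)+d\ell_n$. Here $\ell_n\le2dL$. By the arithmetic-geometric mean inequality,

$$\log\det\frac{d\Gamma_{n+1}}n\le\log\det\Sigma+d\log\frac{\operatorname{tr}(\Sigma^{-1}\Gamma_{n+1})}n\le\log\det\Sigma+d\Big(4\eta'+\frac{\operatorname{tr}\Sigma^{-1}}n\Big).$$

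Combine this with the bound for $f^{WN}$. It shows that $\sum_i\log f_i^{WC}(x_i)$ is at least $\log p_K(X)-\frac n2\log\det\Sigma$, minus $nd$ times the claimed error. Exceptional events are handled by (12) and $-\log\det\Sigma\le dL$. Finally, $\operatorname{tr}\Sigma=d$ implies

$$E\log p_K(X)-\tfrac n2\log\det\Sigma=E\log p_{K,\Sigma}(X).$$

Q.E.D.

**Corollary 1.** *Let $\Sigma=I$, and let the $u_i$ be i.i.d. with a bounded density of bounded support. Suppose that $g$ is regularly varying at 0 with positive index. Let $0<\tau\le1$, $k=\lceil\sqrt d\,\rceil<n$ and $\sqrt d\ge C\log(nd/\tau)$. Then, for any density estimators $q_i$,*

$$\frac1n\sum_{i=1}^n\big(ALL(q_i)-ALL(f_i^{WN})\big)_+\le\operatorname{Gap}(f^{WN})\le C\,\frac{\log^{2m+2}(nd/\tau)}{\sqrt d}.$$

*Here $C$ also depends on the kernel and the latent density.*

The condition on $g$ holds for squared exponential, Matérn, rational quadratic and powered exponential kernels. The $q_i$ may be the Bayes predictive densities.

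**Proof**

The first inequality is $ALL(q_i)\le ALL(f_i^{GP})$. Regular variation gives an $A$ with $g(h/A)\le g(h)/8$ for small $h$. Since $g$ is nondecreasing, enlarging $A$ extends this to all $h$ up to the diameter of the support. So $\theta=0$.

Take $L=C\log(nd/\tau)$. Then (3) can fail only if two latent positions are within $Ce^{-L}$ of each other, which has probability at most $Cn^2e^{-L}$. For such positions, (12) bounds the conditional gap by $C(L+n)$, so their contribution is at most $C/d$. For all other positions, apply Theorem 3(a).

Q.E.D.

## 5 Comparison on Smooth Manifolds

We now show that the full covariance is essential. Let the $u_i$ be i.i.d. uniform on $[0,1]^m$, and let $x_i=F(u_i)+\tau z_i$ with $\Sigma=I$. Fix $\beta>0$ and take

$$\tau=n^{-\beta/m},\qquad k=\lceil\sqrt d\,\rceil,\qquad\log^{4m+5}n\le d\le n,\qquad n\to\infty.$$

The Matérn kernel of smoothness $\beta$ has $\nu(dt)\propto t^{-\beta-1}e^{-1/(4t)}dt$. Constants may now depend on $\beta$, on $r$, and on the distortion in (b).

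**Proposition 1.**

*(a) If $F$ is a Matérn field of smoothness $\beta$, then*

$$\frac1n\sum_iALL(f_i^{WN})\ge\frac\beta m\log n-C\log\log n.$$

*(b) Let $\beta>m/2$. Let $F$ be any deterministic map of bounded distortion on the cube whose coordinates satisfy $\frac1d\sum_{a=1}^d\|F_a\|^2_{H^\beta(\mathbf R^m)}\le1$. Then $\frac1{nd}\sum_i\log f_i^{WN}(x_i)$ obeys the same lower bound, with probability tending to 1.*

*(c) In case (a), every rank $r$ mixture $q$ has $ALL(q)\le\frac{r+1}m\log n+C$, even if it is chosen with knowledge of $F$.*

**Proof**

(a) Put $t_0=(n/\log^{m+1}n)^{2/m}$. For $t<t_0$, replace $t$ by $\max(t,\tau^2/(nm))$ and use Lemma 3(a). This gives $G_t\preceq\tau^2I+n^CG_{t_0}$. Apply Lemma 3(b) to $G_{t_0}$, with $M$ a large multiple of $\log n$ and $J\le Ct_0^{m/2}$. We obtain

$$K\preceq K_1+n^CT,\qquad K_1=C\tau^2I+\int_{t\ge t_0}G_t\,\nu(dt),\qquad\operatorname{rank}T\le Cn/\log n.$$

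Hence $\log\det K\le\log\det K_1+Cn$. Since $\nu([t_0,\infty))\le Ct_0^{-\beta}$, Hadamard's inequality for $K_1$ gives

$$\frac1n\log\det K\le-\frac{2\beta}m\log n+C\log\log n.\tag{13}$$

The oracle's average is $-\frac12\log(2\pi e)-\frac1{2n}E\log\det K$. Corollary 1 concludes.

(b) Apply Theorem 2 with $L=C\log n$, noise level $\tau$, and $1/n$ times the Matérn kernel of smoothness $\beta-m/2$. All indices are separated for a constant $A$. Sobolev embedding gives $|F(u)|^2\le Cd$, so the remaining hypotheses hold with probability tending to 1.

Again $\nu([t_0,\infty))\le Ct_0^{-\beta}$, so (13) holds. The reproducing kernel space of this Matérn kernel is $H^\beta(\mathbf R^m)$, with an equivalent norm [21, Corollary 10.13]. Thus (5), applied to each column of $X$, gives

$$\operatorname{tr}(X'K^{-1}X)\le Cnd+\sum_i|z_i|^2.$$

The last sum is at most $2nd$ with probability tending to 1. Substitute these bounds in $\log p_K(X)$.

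(c) Let $h\le1$. Draw $r+2$ fresh points from the same $F$, and condition on latent positions that are pairwise at least $h$ apart. We first show that each point has conditional variance at least $h^{2r+2}/C$ per coordinate, given the others.

Put the origin at its latent position. Let $\phi(u)=\prod_l(1-u\cdot u_l/|u_l|^2)$, with the product over the other positions. This polynomial has degree $r+1$ and coefficients at most $Ch^{-r-1}$. If $a$ has coefficient 1 at the chosen point, then $\sum_la_le^{-t|u_l|^2}\phi(u_l)=1$. By (6) and Cauchy–Schwarz, $a'G_ta\ge h^{2r+2}/C$ for $t\in[1,2]$. Integrating against $\nu$ proves the variance bound.

Suppose all $r+2$ points are within $\delta\sqrt d$ of one $r$-dimensional affine subspace. Their projections on it are affinely dependent. Dividing the dependence by its largest coefficient shows that one point is within $(r+2)\delta\sqrt d$ of the span of the others.

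Let $\Xi(F)$ be the probability, given $F$, that the latent positions are $h$-separated and some point is this close to the span of the others. The variance bound and the inequality $P(\chi^2_p\le\epsilon^2p)\le(\sqrt e\,\epsilon)^p$ give

$$E\,\Xi(F)\le(r+2)\,(C_2\delta/h^{r+1})^{d-r-1}.$$

For an $r$-dimensional affine subspace $\Pi$, let $P_\Pi=P(\operatorname{dist}(x,\Pi)\le\delta\sqrt d\mid F)$. Draw the points one at a time. Each is this close to $\Pi$, and has latent position at least $h$ from the earlier ones, with probability at least $P_\Pi-Ch^m$. Hence, simultaneously for all $\Pi$,

$$P_\Pi\le Ch^m+\Xi(F)^{1/(r+2)}.$$

Put $b=r+1+m(r+2)/(d-r-1)$. For $C_2\delta\le1$, take $h=(C_2\delta)^{1/b}$. By Jensen's inequality, the right side then has expectation at most $C\delta^{m/b}$.

Each component of $q$ determines such a subspace. Let $\delta(x)\sqrt d$ be the distance from the test point to the nearest one. A union bound gives $P(\delta(x)\le\delta)\le Cn\delta^{m/b}$, and this is trivially true for $C_2\delta>1$ as well. By (2),

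$$ALL(q)\le E\log\frac1{\delta(x)}\le\frac bm\big(1+\log(Cn)\big)\le\frac{r+1}m\log n+C.$$

Q.E.D.

Table 1: Coefficient of $\log n$ in the average log-likelihood per dimension, on a Matérn manifold of smoothness $\beta$.

| Estimator | Coefficient |
|---|---|
| Parzen windows | at most $1/m$ |
| Manifold Parzen windows, or any rank $r$ mixture | at most $(r+1)/m$ |
| $f^{WN}$ | at least $\beta/m$ |
| Oracle $f^{GP}$ | the same as $f^{WN}$ |

For each fixed rank, the advantage of $f^{WN}$ grows without bound as soon as $\beta>r+1$.

## 6 Conclusions

In high dimension, a Gaussian fitted to $\sqrt d$ neighbors attains the log-likelihood per dimension of every neighborhood preserving GP-LVM, without estimating a latent position or a kernel. Normalizing it has a negligible cost. Its full covariance lets it use smoothness of every order.

The guarantees are per dimension and averaged over training sizes, and they do not imply convergence in total variation. They are intended for fixed $m$, on which they depend at least exponentially. We do not know whether another efficient estimator improves on the rate $d^{-1/2}$.
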